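# Exactly Unbiased Prediction in the Transformed Fay-Herriot Model with Measurement Error in Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small area means of positive, skewed variables are often predicted from a Fay-Herriot model on the log scale, with covariates that are themselves survey estimates. The bias corrections available for this model are exact only when its parameters are known. We ask whether a predictor can borrow strength and be exactly unbiased when they are unknown, and whether it can then always be as accurate as the unbiased direct estimator. First, we find the unique minimax unbiased predictor for known parameters, which improves on the published one. Next, we construct a positive, exactly unbiased empirical predictor that attains this benchmark up to $O(m^{-1})$ for regular designs, where $m$ is the number of areas. Finally, we show that every nearly optimal unbiased predictor loses to the direct estimator somewhere. The smallest possible worst-case loss is $\exp\{-\Theta(\lambda^2/m)\}$, when near optimality is required for all bounded designs whose Gram matrix has smallest eigenvalue at least $\lambda$.

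## 1. Introduction

Statistical agencies publish small area estimates of positive quantities such as employment and expenditure. A common approach is to fit the model of Fay and Herriot (1979) to logarithms and transform back. When the covariates come from another survey, both their measurement error and the back-transformation create bias. Bias matters here because it does not average out when areas are added together.

The direct estimator is easily made unbiased, but it borrows no strength. It is therefore natural to ask: *can a predictor in this model borrow strength and remain exactly unbiased, and how much must it risk losing to the direct estimator in order to do so?*

### 1.1. Comparisons with the Direct Estimator

The question arises from Mosaferi, Ghosh and Steorts (2021), who introduced the log model with functional measurement error and applied it to the Census of Governments. Their empirical Bayes (EB) predictor did not always improve on the direct estimator. In their model-based study it had the larger empirical mean squared error in 12 of the 16 settings with measurement error, and they proposed correcting it as future work.

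Mosaferi, Ghosh and Sugasawa (2025) traced the problem to bias and removed the bias with a multiplicative factor. Their proof of unbiasedness treats the regression coefficients and the model variance as known. Estimates are substituted afterwards.

### 1.2. Our Contribution

We allow any fixed number of covariates and unequal sampling and measurement error variances.

First, for known parameters, the unique minimax unbiased predictor is a mixture of two log-linear predictors (Theorem 1). It improves on the multiplicative correction.

Second, for unknown parameters, one collinearity involving an error-prone covariate turns every unbiased predictor into the unbiased direct estimator plus noise (Theorem 2). This holds however informative the other covariates are. Theorem 3 quantifies the obstruction.

Third, we construct an empirical predictor that is positive and exactly unbiased, although the regression coefficients have no unbiased estimator (Theorem 4). For regular designs, its mean squared prediction error (MSPE) exceeds the benchmark of Theorem 1 by at most $O(m^{-1})$. For large $m$ it also beats the usual direct estimator in every area and at every parameter value.

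Fourth, we determine the exponential order of the smallest worst-case loss to the unbiased direct estimator (Theorem 5).

Sec. 2 gives the model and the lower bounds, and Sec. 3 gives the construction. Sec. 4 evaluates the known-parameter formulas, and Sec. 5 discusses limitations.

### 1.3. Prior Work

Ybarra and Lohr (2008) introduced functional measurement error into the Fay-Herriot model, and Bell et al. (2019) compared it with structural and naive models. Slud and Maiti (2006) treated the log transformation with exact covariates. Ho et al. (2023) derived a known-parameter bias correction for the square root transformation with measurement error. Exact unbiasedness with estimated parameters is classical for linear mixed models (Kackar and Harville, 1981), but that argument needs a linear target and a known design. We know of no such result under measurement error.

A related literature concerns instrumental variables. Hirano and Porter (2015) showed that the slope has no unbiased estimator on an unrestricted parameter space. Andrews and Armstrong (2017) obtained one under sign restrictions, with infinite variance in the single-instrument case. Our predictor needs no sign restrictions and has all moments. The scale $\lambda\asymp\sqrt m$ below is familiar from many weak instruments (Chao and Swanson, 2005). Theorem 2 has an analogue in unbiased estimation of sparse means (Jung et al., 2010).

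Several techniques are borrowed. Theorem 1 uses a discrete form of the method of Hodges and Lehmann (1951). Theorem 3 uses changes of measure in the manner of Chapman and Robbins (1951) and Brown and Low (1996). Generating unbiased estimators of zero by differential operators goes back to Wijsman (1958). Dereziński and Mahoney (2019) use determinants to remove the bias of a matrix inverse, and Andrews and Armstrong (2017) average over sample splits to preserve unbiasedness.

## 2. Unbiased Prediction under the Area-Level Logarithmic Model

For $j=1,\ldots,m$, let $y_j=\exp(z_j)$ be the direct estimator of $Y_j=\exp(\theta_j)$, where
$$
z_j=\theta_j+e_j,\qquad \theta_j=W_j^\top\beta+\nu_j,\qquad w_j=W_j+\eta_j .
$$
The errors $e_j\sim N(0,\psi_j)$, $\nu_j\sim N(0,\sigma^2)$ and $\eta_j\sim N_p(0,\Sigma_j)$ are mutually independent. We observe $x_j=(w_j^\top,z_j)^\top$, and $\psi_j>0$ and $\Sigma_j$ are known. A singular $\Sigma_j$ accommodates an intercept or other exact covariates.

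The unknowns are $\phi=(\beta^\top,\sigma^2)^\top\in\mathbb R^p\times[0,\infty)$ and the non-random vectors $W_j\in\mathbb R^p$. Write $\vartheta=(\phi,W_1,\ldots,W_m)$. We fix an area $i$ and usually drop its subscript, so that $Y=Y_i$, $x=x_i$, $\psi=\psi_i$, and so on.

**Definition 1.** A predictor $\hat Y$ is *unbiased* if $E\hat Y=EY$ for every $\vartheta$. Its *relative MSPE* is $R(\hat Y)=E(\hat Y-Y)^2/EY^2$.

The unbiased direct estimator is $D=ye^{-\psi/2}$. It satisfies
$$
R(D)=e^\psi-1,\qquad R(y)=R(D)+(e^\psi-1)^2+(e^{\psi/2}-1)^2. \tag{1}
$$

We often *weight* the model by a variable $e^{l}$, with $l$ affine in the errors. This means multiplying the joint density by $e^l/Ee^l$. Weighting leaves covariances unchanged and shifts the mean of each normal variable by its covariance with $l$.

### 2.1. Minimax Unbiased Predictor with Known Parameters

Put $r=z-\beta^\top w$ and
$$
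v=\sigma^2+\psi,\quad s=\beta^\top\Sigma\beta,\quad S=v+s,\quad a_0=\frac{\psi}{S},\quad a_1=\frac vS,\quad \gamma=1-a_0,\quad q=e^{-a_0s}.
$$
Consider the log-linear predictors
$$
P_a=D\exp\{-a(r-v)-a^2S/2\}.
$$
We have $ED=EY$, $E(DY)=EY^2$ and $ED^2=e^\psi EY^2$. Under weighting by $D$, $DY$ and $D^2$, the residual $r$ has variance $S$ and mean $v$, $v+\sigma^2$ and $2v$, respectively. Hence
$$
EP_a=EY,\qquad E(P_aY)=e^{-a\sigma^2}EY^2,\qquad E(P_aP_{a'})=e^{\psi-(a+a')v+aa'S}EY^2. \tag{2}
$$
The shift in the mean of $(w,z)$ is
$$
(0,\sigma^2)\ \text{ under weighting by } Y,\qquad (a\Sigma\beta,(1-a)v)\ \text{ under weighting by } P_a. \tag{3}
$$

At the true $\phi$, the predictor of Mosaferi et al. (2021) is $\hat Y^{\rm EB}=P_{a_0}/q$. Its bias-corrected version in Mosaferi et al. (2025) is $\hat Y^{\rm BC}=P_{a_0}$. We propose
$$
Y^*=qP_{a_0}+(1-q)P_{a_1},
$$
which is positive and, by Eq. (2), has mean $EY$. Write $R^*=R(Y^*)$.

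**Theorem 1.** *Let $\phi$ be known, and put $R_0=1-e^{-\gamma\psi}$ and $R_1=e^{\psi-v^2/S}$.*

*(a) For every $W_i$,*
$$
\begin{aligned}
R^*&=R_0+(1-q)^2R_1,\\
R(\hat Y^{\rm BC})&=R_0+(1-q)^2e^{\sigma^4/S}R_1,\\
R(\hat Y^{\rm EB})&=R_0+(q^{-1}-q)^2e^{\sigma^4/S}R_1 .
\end{aligned}
$$

*(b) Fix $W_j$ for $j\ne i$. If a function $\hat Y$ of all the data satisfies $E\hat Y=EY$ and $R(\hat Y)\le R^*$ for every $W_i$, then $\hat Y=Y^*$ almost surely.*

*(c) $E\{(D-Y^*)(D-Y)\}=E(D-Y^*)^2=\{R(D)-R^*\}EY^2>0$.*

*Proof.* (a) By Eq. (2), $qP_{a_0}-Y$ is orthogonal to every $P_a$, and $R(qP_{a_0})=R_0$. Also $EP_a^2=R_1e^{S(a-a_1)^2}EY^2$. Each of the three predictors is $qP_{a_0}$ plus a multiple of one $P_a$, which gives the formulas.

(b) Let $g=\hat Y-Y^*$. Fix $W_i$. For $n\in\mathbb Z$, let $E_n$ denote expectation when $W_i$ is replaced by $W_i+na_0\Sigma\beta$. Put
$$
k_n=E_n(gY)/E_nY^2,\qquad G_n=E_ng^2/E_nY^2 .
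$$
Since $(1-a_1)v=a_1s$, Eq. (3) shows that weighting by $P_{a_1}$ affects the data in the same way as moving $W_i$ by $a_1\Sigma\beta$. As $g$ has mean zero for every $W_i$, it follows that $E_n(gP_{a_1})=0$.

Since $(1-a_0)v=a_0s+\sigma^2$, weighting by $P_{a_0}$ affects the data in the same way as moving $W_i$ by $a_0\Sigma\beta$ and then weighting by $Y$. This move multiplies $EY$ by $q^{-1}$ and $EY^2$ by $q^{-2}$. Thus $qE_n(gP_{a_0})=k_{n+1}E_nY^2$, and
$$
E_n\{g(Y^*-Y)\}=(k_{n+1}-k_n)E_nY^2. \tag{4}
$$
The assumption $R(\hat Y)\le R^*$ now gives
$$
k_n^2\le G_n\le 2(k_n-k_{n+1}),\qquad G_n\le 4R^*.
$$
So $(k_n)$ is bounded and nonincreasing, and $\sum_nk_n^2<\infty$. It tends to zero in both directions and therefore vanishes identically. Hence $G_0=0$.

(c) Eq. (4) also holds for $g=D-Y^*$, for which $k_n$ is constant by Eq. (2). This gives both equalities. The inequality holds because $Y^*/D$ is strictly decreasing in $r$. $\square$

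Thus $Y^*$ strictly improves on $\hat Y^{\rm BC}$ whenever $s>0$ and $\sigma^2>0$. We take $R^*$ as the benchmark.

### 2.2. Lower Bounds with Unknown Parameters

From now on $\phi$ is unknown.

**Theorem 2.** *Let $\hat Y$ be unbiased. Suppose that, at $\vartheta$, some $b\in\mathbb R^p$ satisfies $\Sigma_ib\ne0$ and $W_j^\top b=0$ for all $j\ne i$. Then, at $\vartheta$,*
$$
E(\hat Y\mid x_i)=D\qquad\text{and}\qquad R(\hat Y)=R(D)+E(\hat Y-D)^2/EY^2 .
$$

*Proof.* Replace $\beta$ by $\beta+tb$, and replace $W_i$ by any $W\in W_i+\operatorname{range}(\Sigma_i)$. The law of the other areas does not change, so $E(\hat Y\mid x_i)-D$ remains the same function of $x_i$. It has mean zero for all such $t$ and $W$.

The mean of $x_i$ is $(W,\,W^\top\beta+tW^\top b)$. Because $\Sigma_ib\neq0$, these means contain a relatively open subset of the support of $x_i$. Such a normal location family is complete, which proves the first claim. The other areas are independent of $(x_i,Y)$, so $E(\hat Y-D\mid x_i,Y)=0$, and the second claim follows. $\square$

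The hypothesis holds, for example, when two noisy covariates measure the same quantity with independent errors. If all $\Sigma_j$ are nonsingular, the laws of the data are mutually absolutely continuous. Then $D$ is the only unbiased predictor with $R\le R(D)$ everywhere.

**Remark 1.** One cannot escape Theorem 2 by asking for unbiasedness only at well-conditioned designs. Let all $\Sigma_j$ be nonsingular, fix $\sigma^2$, and let $\hat Y$ be integrable throughout the model. The set of data means at which $\hat Y$ is integrable is convex, and the convex hull of the model's means is the whole space. The bias is therefore real analytic in $(\beta,W_1,\ldots,W_m)$. If it vanishes on an open set, it vanishes identically.

To quantify the obstruction, fix $K\ge2$, $m\ge2p$ and $0<\lambda\le m/(2p)$. Define
$$
\Omega(\lambda)=\Big\{\vartheta:\ |\beta|\le K,\ K^{-1}\le\sigma^2\le K,\ \max_j|W_j|\le K,\ \sum_jW_jW_j^\top\succeq\lambda I\Big\},\qquad N=\frac{\lambda^2}{m}.
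$$
The number $N$ acts as an effective number of areas. Regular designs have $\lambda\asymp m$ and $N\asymp m$. We use two conditions.

*Condition 1.* $K^{-1}\le\psi_j\le K$ and $\Sigma_j\preceq KI$ for all $j$.

*Condition 2.* $\Sigma_j\succeq K^{-1}I$ for all $j$.

Condition 2 is needed only for lower bounds. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $K$ and may change between occurrences. The same convention applies to $O(\cdot)$.

**Theorem 3.** *Assume Conditions 1 and 2. Let $\hat Y$ be unbiased, with $R(\hat Y)\le R(D)-\alpha$ on $\Omega(\lambda)$ for some $\alpha>0$. Then*
$$
\alpha\le CN\qquad\text{and}\qquad \sup_\vartheta R(\hat Y)\ge R(D)+c\alpha^2e^{-CN}.
$$

*Proof.* Fix any $\phi$ and $W_i$ allowed in $\Omega(\lambda)$. Let $E_0$ refer to the design with $W_j=0$ for all $j\ne i$. Let $\bar E$ refer to the mixture with $W_j=\pm(2p\lambda/m)^{1/2}\iota_{k(j)}$ for $j\ne i$. Here the signs are independent and fair, $\iota_k$ is the $k$-th unit vector, and $k(j)$ cycles through $1,\ldots,p$. Each direction occurs at least $m/(2p)$ times, so all these designs lie in $\Omega(\lambda)$.

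The likelihood ratio of the mixture to the first law is
$$
\Lambda=\prod_{j\ne i}e^{-t_j^2/2}\cosh(t_jZ_j).
$$
The $Z_j$ are independent standard normal variables under $E_0$. The number $t_j$ is the Mahalanobis length of the mean of $x_j$ given its sign, so $t_j^2\le C\lambda/m$. Using $\cosh u\le e^{u^2/2}$ and $1/\cosh u\le1-u^2/2+5u^4/24$, we find
$$
E_0\Lambda^2=\prod_j\cosh(t_j^2)\le e^{CN},\qquad
E_0\Lambda^{-1}\le\prod_je^{t_j^2/2}\Big(1-\frac{t_j^2}2+\frac{5t_j^4}8\Big)\le e^{CN}.
$$

Put $g=\hat Y-D$ and $\xi=Y-D$. Under both laws, $\xi$ has the same distribution and is independent of $\Lambda$. The assumption gives
$$
\alpha EY^2\le2\bar E(g\xi)-\bar Eg^2. \tag{5}
$$
By Theorem 2, $\bar E(g\xi/\Lambda)=E_0(g\xi)=0$. We may therefore replace $\xi$ in Eq. (5) by $\xi(1-u/\Lambda)$, with $u=1/E_0\Lambda^{-1}$. Completing the square yields
$$
\alpha\le R(D)\,\bar E(1-u/\Lambda)^2=R(D)(1-u)\le CN.
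$$
Eq. (5) also gives
$$
\alpha EY^2\le2E_0(g\xi\Lambda)\le2\big(E_0g^2\,E\xi^2\,E_0\Lambda^2\big)^{1/2}.
$$
Hence $E_0g^2\ge c\alpha^2e^{-CN}EY^2$, and Theorem 2 completes the proof. $\square$

## 3. An Exactly Unbiased Empirical Predictor

In this section we assume Condition 1. Put $d=p+1$ and $\omega=(1,-\phi^\top)^\top$. For a function $f$ of the data, define the column vector
$$
\mathcal T_jf=\big(z_jf-\psi_j\partial_{z_j}f,\ \ w_jf-\Sigma_j\nabla_{w_j}f,\ \ \partial_{z_j}f\big)\in\mathbb R^{d+1},
$$
which involves no unknown parameter.

Gaussian integration by parts (Stein, 1981) states that $E\{(x_j-Ex_j)f\}=\operatorname{Cov}(x_j)E\nabla_{x_j}f$. It applies to continuous, piecewise continuously differentiable $f$ when $f$ and its gradient grow at most exponentially. Consequently
$$
\omega^\top\mathcal T_jf=(z_j-\beta^\top w_j)f-(\sigma^2+\psi_j)\partial_{z_j}f+\beta^\top\Sigma_j\nabla_{w_j}f\quad\text{has mean zero.} \tag{6}
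$$

We will write $Y^*$ in the form $D-\omega^\top\mathcal T_iF^*$. The vector $\omega$ has no unbiased estimator, because $\beta$ is not identified at collinear designs. By Eq. (6), however, it suffices to find a statistic whose mean is *proportional* to $\omega$.

### 3.1. Estimation of Unknown Parameters up to a Common Factor

Assign the areas $j\ne i$ independently and uniformly at random to groups $I_0,\ldots,I_d$. Define the $d\times(d+1)$ matrices
$$
V_k=\sum_{j\in I_k}\begin{pmatrix}z_jw_j&w_jw_j^\top-\Sigma_j&0\\ z_j^2-\psi_j&z_jw_j^\top&1\end{pmatrix}.
$$
The rows of each summand result from applying $\mathcal T_j$ to the coordinates of $x_j$. With $G=\sum_{j\ne i}W_jW_j^\top$, the common mean of the $V_k$ is
$$
\bar V=(\bar M\phi,\bar M),\qquad \bar M=\frac1{d+1}\begin{pmatrix}G&0\\ \beta^\top G&m-1\end{pmatrix}.
$$
We use Frobenius norms. If $N\ge2K^2$, then $G\succeq\lambda I/2$ on $\Omega(\lambda)$, since $\lambda\ge N$. Inverting the block triangular matrix gives a constant $C_*\ge2$ such that $\|\bar M^{-1}\|\le C_*/(2\lambda)$ and $\|\bar V\|\le C_*m/2$ there.

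Group $I_0$ supplies a pilot estimate. Write $V_0=(\mu_0,M_0)$, where $\mu_0$ is the first column. We *accept* the pilot if $M_0$ is invertible and
$$
\|M_0^{-1}\|\le C_*/\lambda,\qquad \|V_0\|\le C_*m,\qquad \tilde\phi:=M_0^{-1}\mu_0\in\Phi:=\{|\beta|\le2K,\ 0\le\sigma^2\le2K\}.
$$
A tilde will denote evaluation at $\tilde\phi$. On acceptance, put $\delta=N^{-1/4}$ and, for $k=1,\ldots,d$,
$$
\Delta_k=\frac{\|V_k-V_0\|}{\lambda},\qquad \chi_k=\exp\{-N(\Delta_k-\delta)_+^2\},\qquad T_k=\sum_{j\in I_k}\mathcal T_j\big(\chi_k\,\iota_k^\top M_0^{-1}x_j\big).
$$
The derivatives in $\mathcal T_j$ act on $\chi_k$ as well. Let $\tau=\prod_k\chi_k$, and define $A=(A_0,\ldots,A_d)^\top$ by
$$
A^\top\zeta=\det(\zeta,T_1,\ldots,T_d)\qquad\text{for all }\zeta\in\mathbb R^{d+1}.
$$
On rejection, put $A=0$, $\tau=0$ and $\tilde\phi=0$. Let $\mathcal F$ be the $\sigma$-field generated by the assignment and the data in $I_0$.

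**Lemma 1.** *Let $N\ge C$.*

*(a) For every $\vartheta$, $E(A\mid\mathcal F)=E(A_0\mid\mathcal F)\,\omega$.*

*(b) For every sample and every $t\in[2\delta,1]$,*
$$
|A-\tau\tilde\omega|\le C(\tau t+e^{-Nt^2/8}).
$$
*In particular, $|A-\tau\tilde\omega|\le C\delta$ and $|A|\le C$.*

*(c) On $\Omega(\lambda)$, the vector $B=(A-\omega,\ \tilde\phi-\phi)$ satisfies $|EB|+E|B|^2\le C/N$.*

*Proof.* Parts (a) and (b) are trivial on rejection, so we prove them on acceptance.

(a) Given $\mathcal F$, the $T_k$ are independent, and by Eq. (6) their means are orthogonal to $\omega$. If $\zeta\perp\omega$, multilinearity gives
$$
\zeta^\top E(A\mid\mathcal F)=\det\{\zeta,E(T_1\mid\mathcal F),\ldots,E(T_d\mid\mathcal F)\}=0,
$$
because all $d+1$ columns lie in a space of dimension $d$. So $E(A\mid\mathcal F)$ is a multiple of $\omega$, and the first coordinate identifies the multiple.

(b) We have $|\nabla_{x_j}\chi_k|\le CN\Delta_k\chi_k|x_j|/\lambda$. The entries of $V_k$ also show that
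$$
\sum_{j\in I_k}|x_j|^2\le C(\|V_k\|+m)\le Cm(1+\Delta_k).
$$
By the product rule and $Nm=\lambda^2$,
$$
|T_k^\top-\chi_k\iota_k^\top M_0^{-1}V_k|\le C\chi_k\Delta_k(1+\Delta_k).
$$
Moreover, $M_0^{-1}V_k=(\tilde\phi,I)+O(\Delta_k)$. If each $T_k^\top$ were the $k$-th row of $(\tilde\phi,I)$, then $A$ would equal $\tilde\omega$. With $\Delta=\max_k\Delta_k$, multilinearity therefore gives
$$
|A-\tau\tilde\omega|\le C\tau\Delta(1+\Delta)^{2d}.
$$
If $\Delta\le t$, this is at most $C\tau t$. If $\Delta>t\ge2\delta$, then $\tau\le e^{-N\Delta^2/4}$, and it is at most $Ce^{-Nt^2/8}$. Taking $t=2\delta$ gives the last claims.

(c) Let $\Xi=\max_{0\le k\le d}\|V_k-\bar V\|/\lambda$. Each $V_k-\bar V$ is a sum of $m-1$ independent centered matrices with bounded moments of every order. By Rosenthal's inequality, $E\Xi^n\le C_nN^{-n/2}$ for every $n\ge 2$. Hence $P(\Xi\ge\delta/2)\le C_nN^{-n/4}$.

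On $\{\Xi<\delta/2\}$ the pilot is accepted, and each $\chi_k$ equals one in a neighborhood of the data. Thus $T_k^\top=\iota_k^\top M_0^{-1}V_k$. On this event, $B$ is a rational function of the matrices $\bar M^{-1}(V_k-\bar V)$, which have mean zero and norm at most $C\Xi$. This function vanishes at zero and has bounded first and second derivatives nearby.

Since $B$ is always bounded, it equals a mean-zero linear term of size $O(\Xi)$ plus a remainder bounded by
$$
C\Xi^2+C(1+\Xi)\mathbf 1\{\Xi\ge\delta/2\}.
$$
The moment bounds give the result. $\square$

### 3.2. The Predictor and Its MSPE

Write $\mathcal T=\mathcal T_i$, and define $F^*$ and $h$ by
$$
F^*=D\,h(r)=q\int_0^{a_0}P_a\,da+(1-q)\int_0^{a_1}P_a\,da .
$$
Direct calculation gives $\omega^\top\mathcal TP_a=(r-v+aS)P_a=-\partial_aP_a$. Integrating over $a$,
$$
D-Y^*=\omega^\top\mathcal TF^*=D\{(r-v)h(r)-Sh'(r)\}. \tag{7}
$$
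Since $0<a_0\le a_1\le1$, we have $-h\le h'<0$, and $h(r)\le1$ for $r\ge v$. For bounded $\phi$, the function $h$ and its derivatives of any fixed order in $(r,\phi)$ are bounded by $e^{C(1+|r|)}$.

We now damp $F^*$ in the tails. Let $L$ be a tuning parameter and put $\epsilon=e^{-C_0L}$, where the constant $C_0\ge2$ is chosen in the proof. Define
$$
\bar h=\min(\tilde h,e^L),\qquad \rho(x)=\exp\{-\epsilon(|x|-L)_+\},\qquad F=D\,\rho(x)\,\bar h(\tilde r),
$$
and
$$
\hat Y=D-A^\top\mathcal TF. \tag{8}
$$
On the null set where $F$ is not differentiable, use the gradient of any adjoining smooth piece. Our predictor $\hat Y^{\rm U}$ is the average of Eq. (8) over the random assignment to groups.

**Theorem 4.** *Assume Condition 1. There are constants $C_0,L_0,c_0>0$, depending only on $p$ and $K$, such that the following hold whenever $L_0\le L\le c_0\log N$.*

*(a) $\hat Y^{\rm U}$ is positive and unbiased.*

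*(b) On $\Omega(\lambda)$, $\ R(\hat Y^{\rm U})\le R^*+C(N^{-1}+e^{-cL^2})$.*

*(c) At every $\vartheta$, $\ R(\hat Y^{\rm U})\le R(D)+\exp(-Ne^{-CL})$.*

Parts (a) and (c) place no restriction on $\beta$, $\sigma^2$ or the true covariates.

*Proof.* By Jensen's inequality, it suffices to treat $\hat Y$ in Eq. (8). Put $t=\epsilon^5$ and $c_0=1/(21C_0)$. We take $L_0$ large, so that $\epsilon$ is small, $N\ge\epsilon^{-21}$ is large, and $2\delta\le t$.

Since $|\nabla\log F|\le C$, we have $|\mathcal TF|\le C(1+|x|)F$. Also $F\le e^L\rho D$ and $(1+|x|)^2\rho\le C\epsilon^{-2}$. Therefore
$$
|\mathcal TF|\le\epsilon^{-3}D,\qquad |\mathcal TF|^2\le Ce^L(1+|x|)^2\rho\,FD\le\epsilon^{-3}FD. \tag{9}
$$
For any bounded $\phi$, the product rule gives
$$
\omega^\top\mathcal TF=\rho D\big\{(r-v)\bar h(\tilde r)-(v+\beta^\top\Sigma\tilde\beta)\bar h'(\tilde r)+O(\epsilon)\bar h(\tilde r)\big\}. \tag{10}
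$$

*First, we prove unbiasedness.* Given $\mathcal F$, the vectors $A$ and $\mathcal TF$ are independent. By Lemma 1(a) and Eq. (6),
$$
E(A^\top\mathcal TF\mid\mathcal F)=E(A_0\mid\mathcal F)\,E(\omega^\top\mathcal TF\mid\mathcal F)=0.
$$
All moments of $\hat Y$ exist by Lemma 1(b) and Eq. (9).

*Second, we prove positivity.* Put $U=1-(\tilde r-\tilde v)\bar h+\tilde S\bar h'$. Lemma 1(b), Eq. (9), and Eq. (10) at $\phi=\tilde\phi$ give
$$
\hat Y/D\ge1-\tau+\tau H-C\epsilon^2,\qquad H=1-\rho+\rho U-C_1\epsilon\rho\bar h,
$$
where $C_1$ does not depend on $C_0$. It suffices to show that $H\ge\epsilon/4$.

Where $\tilde h<e^L$, Eq. (7) gives $U=\tilde Y^*/D$. Where $\tilde h>e^L$, we have $\tilde r<\tilde v$ and $U\ge1$. There are three cases.

- If $\tilde r\le\tilde v$, then $U\ge e^{-\tilde S/2}\ge c$. So $H\ge c-C_1\epsilon e^L\ge\epsilon$.
- If $\tilde r>\tilde v$ and $|x|\le L+2C_1+1$, then $\bar h\le1$ and $U\ge e^{-C_2L}$, where $C_2>0$ does not depend on $C_0$. We fix $C_0=C_2+2$. Then $H\ge e^{-C_2L}-C_1\epsilon\ge\epsilon$.
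- If $\tilde r>\tilde v$ and $|x|>L+2C_1+1$, then $\bar h\le1$ and $1-\rho\ge\rho\epsilon(|x|-L)\ge2C_1\epsilon\rho$. So $H\ge(1-\rho)/2\ge\epsilon/4$.

*Third, we prove (b).* Let $Y^\circ=D-A^\top\mathcal T\tilde F^*$ be the undamped predictor. It is a smooth function of $(A,\tilde\phi)$, with first and second derivatives bounded by $Ce^{C|x|}$. By Eq. (7), it equals $Y^*$ at $(\omega,\phi)$. The pair $(A,\tilde\phi)$ is independent of $(x,Y)$, so Taylor's theorem and Lemma 1(c) give
$$
|E(Y^\circ-Y^*\mid x,Y)|+E\{(Y^\circ-Y^*)^2\mid x,Y\}\le Ce^{C|x|}/N .
$$
On $\Omega(\lambda)$, the vector $x$ has bounded mean and covariance, and $c\le EY^2\le C$. Thus $R(Y^\circ)\le R^*+C/N$.

Next, $F=\tilde F^*$ on $\{|x|<cL\}$. It follows that $|\hat Y-Y^\circ|\le Ce^{C|x|}\mathbf 1\{|x|\ge cL\}$. The normal tail bound gives $E(\hat Y-Y^\circ)^2\le Ce^{-cL^2}$, which proves (b).

*Finally, we prove (c).* Let $\vartheta$ be arbitrary. All remaining expectations are conditional on $\mathcal F$, which does not alter the law of $(x,Y)$. Put $\bar\tau=E\tau$ and $\kappa=e^{-Nt^2/8}$. We show that the correction to $D$ is either negligible or beneficial.

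*Case 1: $t\bar\tau\le\kappa$.* Lemma 1(b) gives $E|A|^2\le C\kappa/t$. By Eq. (9) and $Nt^2\ge4\sqrt N$,
$$
E(\hat Y-D)^2\le C\epsilon^{-11}\kappa\,ED^2\le CN\kappa\,EY^2\le\kappa^{1/2}EY^2 .
$$
The conditional relative MSPE therefore exceeds $R(D)$ by at most $C\kappa^{1/4}\le e^{-Nt^2/64}$. Since $t=e^{-5C_0L}$, this is the required bound.

*Case 2: $t\bar\tau>\kappa$.* Lemma 1(b) gives $E|A-\tau\tilde\omega|\le Ct\bar\tau$. Combining this with $EA=(EA_0)\omega$, and then using Lemma 1(b) again, we obtain in turn
$$
|EA_0-\bar\tau|\le Ct\bar\tau,\qquad|\phi-\tilde\phi|\le Ct,\qquad E|A-\tau\omega|^2\le Ct^2\bar\tau. \tag{11}
$$
In particular, $\phi$ and the covariance of $x$ are bounded, although the mean of $x$ need not be.

Let $J=\omega^\top\mathcal TF$ and $\Gamma=E\{J(D-Y)\}$. Weighting by $D$ or by $Y$ shifts the mean of $z$ by $v$ or by $\sigma^2$. Integration by parts under these two weighted laws gives
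$$
\Gamma=vE(FD)-\sigma^2E(FY).
$$
The two shifts differ by $\psi$, so $E(FD)=E\{F(w,z+\psi)Y\}$. Because $\bar h'\ge-\bar h$, we have $\partial_z\log F\ge-\epsilon$. Hence $E(FY)\le e^{\epsilon\psi}E(FD)$, and
$$
\Gamma\ge(\psi/2)E(FD)>0. \tag{12}
$$
By independence, Minkowski's inequality, and Eqs. (9), (11) and (12),
$$
\begin{aligned}
E(\hat Y-Y)^2-E(D-Y)^2&=E(A^\top\mathcal TF)^2-2(EA_0)\Gamma\\
&\le\bar\tau\{EJ^2+Ct\,E|\mathcal TF|^2-(2-Ct)\Gamma\}\\
&\le\bar\tau\{EJ^2-(2-C\epsilon^2)\Gamma\}.
\end{aligned}
$$
It remains to prove that $EJ^2\le3\Gamma/2$. Write $X=Ex$ and $u=x-X$.

Suppose first that $|X|>\epsilon^{-2}$. Any positive function $f$ with $C$-Lipschitz logarithm satisfies $cf(X)\le Ef(x)\le Cf(X)$. Apply this to $FD$ and to $(1+|x|)^2\rho FD$. Eqs. (9) and (12) then give
$$
EJ^2\le Ce^L(1+|X|)^2\rho(X)\,\Gamma\le C\epsilon^{-5}e^{-1/\epsilon}\,\Gamma\le\Gamma .
$$

Suppose next that $|X|\le\epsilon^{-2}$. Then
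$$
|r|\le C|u|,\qquad|\tilde r-r|\le Ct|w|\le C\epsilon(1+|u|),\qquad|\log\rho(x)-\log\rho(X)|\le\epsilon|u|.
$$
In particular, $\bar h(\tilde r)=\tilde h(\tilde r)$ when $|u|<cL$. On that set, compare Eqs. (7) and (10) by the mean value theorem. Off it, bound the two expressions separately. This gives
$$
\Big|\frac J{\rho(X)}-(D-Y^*)\Big|\le De^{C(1+|u|)}\big(\epsilon+\mathbf 1\{|u|\ge cL\}\big).
$$
Under weighting by $D^2$, the vector $u$ is normal with bounded mean and covariance. The right side therefore has mean square at most $C\epsilon^2EY^2$.

Let $\Gamma^*=\{R(D)-R^*\}EY^2$. The factor in braces is positive and continuous in $(\psi,\sigma^2,s)$, so $\Gamma^*\ge cEY^2$ by compactness. Theorem 1(c) now yields
$$
EJ^2=\rho(X)^2\,\Gamma^*\{1+O(\epsilon)\},\qquad\Gamma=\rho(X)\,\Gamma^*\{1+O(\epsilon)\}.
$$
Since $\rho(X)\le1$, we obtain $EJ^2\le3\Gamma/2$. Thus there is no excess MSPE in Case 2. Averaging over $\mathcal F$ proves (c). $\square$

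**Remark 2.** Take $\lambda\asymp m$, and let $L$ be a large multiple of $\sqrt{\log m}$. Then $R(\hat Y^{\rm U})\le R^*+O(m^{-1})$ on $\Omega(\lambda)$, while $R(\hat Y^{\rm U})\le R(D)+\exp(-m^{1-o(1)})$ everywhere. By Eq. (1), for large $m$ the predictor has strictly smaller MSPE than $y_i$ in every area and at every $\vartheta$.

### 3.3. Smallest Worst-Case Loss to the Direct Estimator

Call a predictor *$\alpha$-optimal* if it is unbiased and satisfies $R\le R^*+\alpha$ on $\Omega(\lambda)$. Define
$$
\pi(\alpha)=\inf_{\hat Y\ \alpha\text{-optimal}}\ \sup_\vartheta\,\{R(\hat Y)-R(D)\}.
$$
By Theorem 1(c) and compactness, there is $\alpha_0=\alpha_0(p,K)>0$ with $R(D)-R^*\ge2\alpha_0$ on $\Omega(\lambda)$.

**Theorem 5.** *Assume Conditions 1 and 2, and let $0<\alpha\le\alpha_0$. If $\lambda^2/m\le c$, no $\alpha$-optimal predictor exists. There are $c_\alpha,C_\alpha>0$, depending only on $(p,K,\alpha)$, such that $\lambda^2/m\ge C_\alpha$ implies*
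$$
\exp(-C\lambda^2/m)\le\pi(\alpha)\le\exp(-c_\alpha\lambda^2/m).
$$
*The upper bound is achieved by a positive predictor.*

*Proof.* An $\alpha$-optimal predictor has $R\le R(D)-\alpha_0$ on $\Omega(\lambda)$. Theorem 3 gives the non-existence claim. It also gives the lower bound, since the factor $c\alpha_0^2$ can be absorbed into the exponent when $N\ge1$.

For the upper bound, fix $L\ge L_0$ so that $Ce^{-cL^2}\le\alpha/2$ in Theorem 4(b). Choose $C_\alpha\ge1$ so that $N\ge C_\alpha$ implies $C/N\le\alpha/2$ and $L\le c_0\log N$. Then $\hat Y^{\rm U}$ is positive and $\alpha$-optimal, and Theorem 4(c) gives the bound. $\square$

## 4. Numerical Illustration

Table 1 evaluates Eq. (1) and Theorem 1(a). We use $\beta=3$, $\sigma^2=2$ and $\Sigma\in\{0,2,4\}$, as in the model-based study of Mosaferi et al. (2021). That study drew the sampling variances at random, whereas we fix $\psi=2$.

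**Table 1.** Relative MSPE with known $\phi$, from the exact formulas.

| $\Sigma$ | $y$ | $D$ | $\hat Y^{\rm EB}$ | $\hat Y^{\rm BC}$ | $Y^*$ |
|---|---|---|---|---|---|
| 0 | 50.16 | 6.39 | 0.63 | 0.63 | 0.63 |
| 2 | 50.16 | 6.39 | 105.42 | 3.62 | 3.15 |
| 4 | 50.16 | 6.39 | 190.39 | 4.66 | 4.30 |

The EB predictor can lose to $y$ even when no parameter is estimated. Better estimates of $\phi$ alone therefore cannot remove the behavior described in Sec. 1.1. In the two rows with measurement error, $Y^*$ reduces the MSPE of the multiplicative correction by about 13% and 8%.

## 5. Discussion

In the log model with functional measurement error, a predictor can be positive, exactly unbiased and asymptotically optimal. It cannot also be uniformly as accurate as the unbiased direct estimator, because the data never rule out that the true covariates are collinear. Theorem 5 shows that the resulting loss is exponentially small in $\lambda^2/m$ and cannot be of smaller exponential order.

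The results have limitations. The predictor depends on chosen values of $K$ and $\lambda$, although its unbiasedness and worst-case bound hold whether or not $\vartheta\in\Omega(\lambda)$. The constants are far too large to certify its accuracy for a few dozen areas, and we have not studied it by simulation. The constants in the two exponents of Theorem 5 do not match, and the tuning that gives the $O(m^{-1})$ rate costs a factor $m^{o(1)}$ in the exponent. Exactness also relies on normality and on known $\psi_j$ and $\Sigma_j$. Natural next steps are to allow estimated error variances and to find the best constant in the $O(m^{-1})$ term.
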